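# Safe Bayesian Optimization at the Boundary: How Many Dimensions Does a Subspace Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

SafeLineBO makes safe Bayesian optimization tractable by optimizing along random lines through the best known point. Its fast local rate presumes that no constraint binds at the optimum. We determine the rate when $m$ constraints bind, for lines and for random subspaces of any dimension $k$. At a nondegenerate optimum of a convex safe set in $\mathbb R^d$ with $m<d$, exact subspace minimization converges linearly if and only if $k>m$. For $k\le m\le d-2$, the regret after $K$ sub-problems has exact asymptotic order
$$\big((d-m)/K\big)^{2/(m+1-k)},$$
with constants independent of $d$. The lower bound holds on every such instance and from every non-optimal start. Lines therefore converge at the rate $K^{-2/m}$, while planes restore linear convergence under a single constraint. For smooth convex problems we also give explicit bounds that hold from the first iteration.

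## 1 Introduction

A machine that is tuned for output is often pushed until a loss monitor or an actuator reaches its limit. The best safe setting then lies on the boundary of the safe set, and several limits may be reached at once.

Kirschner et al. (2019) proposed SafeLineBO for such tuning problems. It draws a line through the incumbent, solves the restricted problem with SafeOpt (Sui et al., 2015), and repeats. Their linear local rate uses a descent step that is available in the interior but can be unsafe at the boundary. They also mention, in a footnote, that larger subspaces could be used. Since the cost of SafeOpt's discretization grows exponentially with the dimension, we ask: *how many dimensions does a safe sub-problem need, and what does each missing dimension cost?*

The answer is one more than the number of active constraints. The $m$ active constraints cut out a manifold of codimension $m$. At distance $\rho$ from the optimum along this manifold, the objective has slope of order $\rho$ in tangent directions and of order one in normal directions. Progress thus requires a direction within an angle of order $\rho$ of the tangent space. A subspace of dimension $k>m$ always contains one. A smaller random subspace contains one with probability of order $\rho^{m+1-k}$.

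This calculation suggests the rate but does not prove it. Successful steps can leave the manifold, and away from it a constant fraction of all directions improve the objective. Our main technical result is that these easy steps, taken together over the entire run, shrink the tangential distance to the optimum by only a finite factor.

### 1.1 Contributions

- We locate the threshold $k=m+1$ for linear convergence and prove matching upper and lower bounds below it, sharp in both $K$ and $d$ (Theorems 1 and 2).
- The lower bound holds instance by instance. For lines it applies to any monotone sub-solver that realizes a fixed fraction of the available decrease, even one that knows the objective and the constraints.
- The objective need not be convex or differentiable. The results cover standard nondegenerate programs, and almost every linear objective on any semialgebraic convex body.
- For smooth convex problems we prove non-asymptotic bounds that are polynomial in $d$ and need no strict complementarity (Proposition 1).

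### 1.2 Related Work

Line search in random directions was analyzed as Random Pursuit by Stich et al. (2013) and as Improving Hit-and-Run by Zabinsky et al. (1993). Jägersküpper (2007) gave lower bounds without constraints.

The difficulty at the boundary is known qualitatively. Stich et al. note that improving directions can become exponentially unlikely there. Usmanova et al. (2024) point to the narrow sector of safe improving directions and observe LineBO's difficulties in experiments. Usmanova and Levy (2025) state that it may get stuck. To our knowledge, the resulting rate has not been determined.

Cartis et al. (2023) analyze minimization over random subspaces through the probability of hitting a near-optimal ball. Their exponents depend on the ambient or effective dimension, whereas ours depend only on $m-k$. Greenstein and Hallak (2026a) prove asymptotic stationarity under convex constraints. Gratton et al. (2019) and Greenstein and Hallak (2026b) obtain rates by building directions from the geometry of the feasible set, which in our setting is unknown.

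The sufficiency of $m+1$ dimensions has precedents. Tseng and Yun (2009) update $m+1$ coordinates under $m$ linear equations. Nozawa et al. (2023) assume that the subspace dimension exceeds the number of active constraints and prove sublinear stationarity bounds. Poirion et al. (2026) study Frank–Wolfe steps on random sections of strongly convex sets. Our contribution is the necessity of this condition and the exact rates when it fails. Our notion of nondegeneracy follows the theory of partial smoothness (Lewis, 2002; Bolte et al., 2011).

## 2 Problem statement

We minimize $f$ over the safe set $S=\{x\in\mathcal X: g(x)\le0\}\subset\mathbb R^d$, starting from $x_0\in S$. The faces of the domain $\mathcal X$ count as constraints. Write $x_K$ for the incumbent after $K$ sub-problems and $r_K=f(x_K)-f^*$ for its simple regret.

**Assumption 1 (Convex safe set).** $S$ is compact and convex with nonempty interior. The function $f$ is continuous on $S$ and has a unique minimizer $x^*$.

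We normalize $x^*=0$ and $f^*=0$.

**Assumption 2 (Nondegenerate minimizer of codimension $m$).** There is an orthogonal splitting $\mathbb R^d=T\oplus N$ with $\dim N=m$, written $x=(z,y)$. There is a $C^2$ map $h$ from a neighborhood of $0\in T$ to $N$, with $h(0)=0$ and $Dh(0)=0$, whose graph lies in $S$. For positive constants $L,\kappa,\alpha,\beta,\mu$, the following hold near $0$:

1. $f$ is $L$-Lipschitz on $S$, and $\|D^2h\|\le\kappa$.
2. $\phi(z):=f(z,h(z))$ is $C^2$, with $\alpha I\preceq\nabla^2\phi\preceq\beta I$.
3. $f(z,y)-\phi(z)\ge\mu|y-h(z)|$ for $(z,y)\in S$.

The tangent cone of $S$ at $0$ contains $T$ and has nonempty interior. For $m\ge1$ we can therefore fix a unit vector $w\in N$ and $\zeta\in(0,1/2]$ such that this interior contains the closed ball $B(w,2\zeta)$.

**Lemma 1.** *Under Assumption 1, each of the following implies Assumption 2.*

*(a) (Smooth case.) Near $x^*$, the function $f$ is $C^2$ and $S$ is given by $m$ active $C^2$ constraints $g_j\le 0$ with independent gradients. The multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space.*

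*(b) (Generic case.) $S$ is semialgebraic and $f$ is a linear function outside a null set that depends on $S$.*

All proofs are in Appendix A.

## 3 Safe Subspace Bayesian Optimization

**Algorithm 1.** Fix $1\le k\le d$. For $i=1,2,\dots$:

1. Draw a $k$-dimensional linear subspace $E_i$ uniformly and independently of the past.
2. Run a safe sub-solver on $S\cap(x_{i-1}+E_i)$ and let $x_i$ be its output.

For $k=1$ this is SafeLineBO with random directions. Each slice is convex, so no part of it is cut off from the incumbent. We call
$$\Gamma_i=f(x_{i-1})-\min_{S\cap(x_{i-1}+E_i)}f$$
the *available decrease*.

**Assumption 3 (Sub-solver).** We have $f(x_i)\le f(x_{i-1})$ and, for some $\lambda\in(0,1]$,
$$\mathbb E[f(x_{i-1})-f(x_i)\mid\text{past},E_i]\ge\lambda\Gamma_i .$$

Exact minimization is the case $\lambda=1$. For convex $f$ and $k=1$, a uniform draw from the improving part of the safe chord has $\lambda=1/2$, so this version of Improving Hit-and-Run is covered. The sub-solver may use all earlier data, for example through a global GP model.

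## 4 Convergence Analysis

For $k\le m$ we write $q=m+1-k$ for the number of missing dimensions.

### 4.1 Global Convergence

Our first result does not use Assumption 2. Here $m$ counts all constraints.

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $S=\{g_1\le0,\dots,g_m\le0\}$ and $1\le m<d$. Let $f$ and the $g_j$ be convex and $\beta$-smooth on $\mathbb R^d$, with gradients bounded by $L$ on $S$. Suppose that $f(x)\ge\frac\alpha2|x|^2$ on $S$, where $0<\alpha\le\beta$, and that $g_j(x_0)\le-\gamma r_0$ for all $j$, where $\gamma\in(0,1]$. Then for all $K\ge1$,*
$$\mathbb E r_K\le\Big(1-\frac{\lambda\gamma\alpha}{96\beta}\,\frac{k-m}{d-m}\Big)^Kr_0\qquad(k>m),$$
$$\mathbb E r_K\le\frac{1600\,qL^2}{\gamma^2\alpha}\Big(\frac{640\,\beta d}{\lambda\gamma\alpha qK}\Big)^{2/q}\qquad(k\le m).$$

### 4.2 Local Convergence

In the long run only the active constraints matter. From now on, $c$ and $C$ denote positive constants that depend only on $m,\lambda,L,\kappa,\alpha,\beta,\mu,\zeta$, and *not on $d$*. The meaning of "large $K$" may depend on the whole problem.

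**Theorem 1 (Upper bounds).** *Under Assumptions 1–3, the following hold for every $x_0\in S$.*

*(a) If $k>m$, then almost surely*
$$\limsup_{K\to\infty} r_K^{1/K}\le1-\lambda\,\frac\alpha\beta\,\frac{k-m}{d-m}.$$

*(b) If $k\le m<d$, then for every $p>0$ and all large $K$,*
$$\mathbb E\,r_K^p\le C_p\Big(\frac{d-m}K\Big)^{2p/q}.$$

*(c) If $m=d$, then $\limsup_K r_K^{1/K}<1$ almost surely.*

For $k=\lambda=1$ and $m=0$, part (a) recovers the factor $1-\alpha/(\beta d)$ of Kirschner et al. (2019, Proposition 2). Each active constraint removes one dimension from both the problem and the subspace.

### 4.3 A Matching Lower Bound

**Theorem 2 (Lower bounds).** *Let Assumptions 1–3 hold with $k\le m<d$ and $x_0\ne x^*$. Suppose that $\lambda=1$ or $k\le d-m$; the latter is automatic for lines.*

*(a) Almost surely, $\sum_K r_K^{q/2}=\infty$.*

*(b) If $m\le d-2$, then for every $\delta>0$,*
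$$\limsup_{K\to\infty}\ \mathbb P\Big[r_K\le\delta\Big(\frac{d-m}K\Big)^{2/q}\Big]\le C\delta^{1/4}.$$

*(c) In the smooth case with $k=\lambda=1$, the bound in (b) also holds for $m=d-1$, with a problem-dependent constant.*

Part (a) rules out linear convergence. Part (b) and Theorem 1 give, for all large $K$,
$$c\Big(\frac{d-m}K\Big)^{2/q}\le\mathbb E r_K\le C\Big(\frac{d-m}K\Big)^{2/q}.$$
For $m=d-1$ outside case (c), we only determine the exponent: by (a), $r_K\ge(K\log^2K)^{-2/q}$ infinitely often.

**Corollary 1.** *In the smooth case, SafeLineBO with random directions, exact line solves and $x_0\ne x^*$ converges linearly if $m\in\{0,d\}$. For every $1\le m\le d-1$, it satisfies $\mathbb E r_K=\Theta(K^{-2/m})$.*

At $m=d-1$, the local rate is as slow as the global exploration rate $K^{-2/(d-1)}$ of Kirschner et al. (2019, Proposition 1).

### 4.4 Examples

In each example $d\ge m+2$, the solves are exact, and the constants do not depend on $d$.

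**Ball.** For a linear objective on the unit ball, $m=1$. Lines give regret of order $(d/K)^2$. Planes converge linearly, with asymptotic factor at most $1-1/(d-1)$.

**Box.** Minimize $\frac12|x-x^\circ|^2$ on $[-1,1]^d$, where $x^\circ$ has $m\ge1$ coordinates equal to $2$ and the rest equal to $0$. The objective is perfectly conditioned, yet lines give order $((d-m)/K)^{2/m}$.

**Kink.** The function $\frac12|z|^2+\|y\|_1$ with $y\in\mathbb R^m$ has the same rate, although its minimizer is interior.

## 5 Practical Considerations

**Choosing the dimension.** Under one active constraint, two-dimensional sub-problems suffice, and SafeOpt can discretize these. Lines can still be used in most iterations. Since no step increases $f$, a fixed fraction of iterations with $k>m$ already gives a linear rate.

**Noise.** Our results count sub-problems, not noisy evaluations. Suppose a monotone sub-solver only guarantees additive accuracy $\epsilon$. Half of the decrease in Lemma 5 then survives while $r\ge C(d-m)\epsilon$. For small $\epsilon$, the bound on $\mathbb Er_K$ in Theorem 1(b) therefore holds with an extra term $C(d-m)\epsilon$. We claim no lower bound in that model.

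**Direction oracles.** The lower bound concerns uniform subspaces. It does not cover directions adapted to the constraints, or barrier methods that decline most of the available decrease.

## 6 Conclusion

Unless the optimum is a vertex, a random safe sub-problem needs one dimension for each active constraint and one more to make progress. With $q$ dimensions too few, linear convergence is replaced by the rate $K^{-2/q}$.

## A Proofs of Theoretical Results

In statements about one step, probabilities are conditional on the past. The incumbent is $x$, its regret is $r$, and a prime marks the next incumbent. We use the following consequence of the convexity of $t\mapsto t^{-s}$: for a nonnegative sequence and $A,s>0$,
$$a_{j+1}\le a_j-Aa_j^{1+s}\ \text{ for all } j\quad\Longrightarrow\quad a_j\le(sAj)^{-1/s}.\tag{1}$$

### A.1 Nondegenerate Minimizers

*Proof of Lemma 1.* Write $\nu=y-h(z)$.

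(a) Let $N$ be the span of the active gradients. The implicit function theorem writes $\{g_1=\dots=g_m=0\}$ as the graph of a map $h$, and $\nabla^2\phi(0)$ is the Hessian of the Lagrangian on $T$. This gives conditions 1 and 2. For safe $x\to0$ we have $g_j(x)=\langle\nabla g_j(0),\nu\rangle+o(|\nu|)$. With multipliers $\pi_j>0$, it follows that
$$f(x)-\phi(z)=\sum_j\pi_j|g_j(x)|+o(|\nu|)=\sum_j\pi_j|\langle\nabla g_j(0),\nu\rangle|+o(|\nu|).$$
The last sum is a norm on $N$, which gives condition 3.

(b) Let $f=-\langle\mathbf c,\cdot\rangle$. Bolte et al. (2011) prove that, for compact convex semialgebraic $S$ and almost every $\mathbf c$, the minimizer is unique and lies on a $C^2$ manifold $M\subset S$ such that:

- the normal cone map $N_S$, restricted to $M$, is continuous at $x^*$;
- $N_S(x^*)$ spans the normal space $N$ of $M$ and contains $\mathbf c$ in its relative interior;
- $f$ grows at least quadratically on $M$ near $x^*$.

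Conditions 1 and 2 follow. If condition 3 failed, there would be safe $x_i\to0$ with $\nu_i/|\nu_i|\to\bar\nu\in N$ and $\langle\mathbf c,\bar\nu\rangle\ge0$. For small $t>0$, the vector $\mathbf c+t\bar\nu$ lies in $N_S(0)$, so it is a limit of vectors $v_i\in N_S(x_i-\nu_i)$. From $\langle v_i,\nu_i\rangle\le0$ we get $\langle\mathbf c,\bar\nu\rangle+t\le0$, a contradiction. ∎

### A.2 Global Convergence

*Proof of Proposition 1.* We majorize the constraints by quadratics, as in Auslender et al. (2010). Let $0<r\le r_0$ and $\bar x=\frac r{2r_0}x_0$. Convexity gives $f(\bar x)\le r/2$ and $g_j(\bar x)\le-\gamma r/2$.

Let $V$ be an $(m+1)$-dimensional subspace containing $\nabla f(x)$ and all $\nabla g_j(x)$. Put $\Delta=P_V(\bar x-x)$, where $P_V$ is the orthogonal projection. Quadratic growth and convexity give
$$|\Delta|^2\le6r/\alpha,\qquad\langle\nabla f(x),\Delta\rangle\le-r/2,\qquad g_j(x)+\langle\nabla g_j(x),\Delta\rangle\le-\gamma r/2.$$

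Suppose $u\in E$ satisfies $\langle u,\Delta\rangle=|\Delta|^2$ and $|P_Vu-\Delta|\le\gamma r/(8L)$. Put $B=|\Delta|^2/|u|^2\le1$ and $t=\gamma\alpha B/(12\beta)\le1$. Then $\beta t|u|^2/2\le\gamma r/4$, so smoothness yields
$$g_j(x+tu)\le(1-t)g_j(x)-t\gamma r/8\le0,\qquad f(x+tu)\le r-tr/8.$$
Hence $\Gamma\ge\gamma\alpha Br/(96\beta)$.

To find $u$, let $H$ be the orthogonal complement of a subspace of $V\cap\Delta^\perp$ of dimension $\min\{k-1,m\}$. The intersection $E\cap H$ is uniformly distributed in $H$.

If $k>m$, take $u$ proportional to $P_{E\cap H}\Delta$. Then $P_Vu=\Delta$ and $\mathbb EB=(k-m)/(d-m)$, which proves the first bound.

If $k\le m$, then $E\cap H$ is the line spanned by a standard Gaussian vector $(X,Y,Z)$. Here $X$ is the coordinate along $\Delta$, $Y\in\mathbb R^q$ collects the other coordinates in $H\cap V$, and $Z\in V^\perp$. Take $u=|\Delta|(X,Y,Z)/X$.

Put $s=\gamma\sqrt{\alpha r}/(20L)$. Then $s\le1$, because $r/(2L)\le|\Delta|\le\sqrt{6r/\alpha}$. The event $\{|X|\ge1,\ |Y|\le s\}$ has probability at least $0.3\,(s/(2\sqrt q))^q$. On it, $u$ satisfies our requirements and $B\ge1/(2+|Z|^2)$. This last variable is independent of the event and has mean at least $1/d$. With $R=1600qL^2/(\gamma^2\alpha)$ we obtain
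$$\mathbb E[r-r']\ge\frac{\lambda\gamma\alpha}{320\,\beta d}\,(r/R)^{q/2}\,r.$$
Jensen's inequality and (1) finish the proof. ∎

### A.3 The Geometry of One Step

Let $n=d-m$. For safe $x=(z,y)$ near $0$, write
$$\rho=|z|,\qquad\nu=y-h(z),\qquad e=r-\phi(z).$$
We call $e$ the *excess*. By Assumption 2,
$$\mu|\nu|\le e\le L|\nu|,\qquad\tfrac\alpha2\rho^2\le\phi\le\tfrac\beta2\rho^2,\qquad2\alpha\phi\le|\nabla\phi|^2\le\beta^2\rho^2.$$

Constants $c_d,C_d$ may also depend on $d$. "For small $r$" means below a threshold that may depend on the whole problem, and $o(\cdot)$ refers to $r\to0$. By Assumptions 1 and 3, small $r$ places $x$ and all later incumbents near $0$.

**A safety criterion.** By compactness, $B(t_0w,2\zeta t_0)\subset S$ for some $t_0>0$. By convexity, $\bar x+\tau B(w,\zeta)\subset S$ whenever $\bar x\in S$, $|\bar x|\le\zeta t_0$ and $0\le\tau\le t_0$. Taking $\bar x=(z,h(z))$ shows that
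$$\text{a point near }0\text{ is safe if }|\nu-\tau w|\le\zeta\tau\text{ for some }\tau\in[0,t_0].\tag{2}$$

**Sheared coordinates.** Let $\tilde E$ be the image of $E$ under $(u,v)\mapsto(u,v-Dh(z)u)$. The points of $x+E$ are
$$x[u,v]=(z+u,\ y+v+Dh(z)u),\qquad(u,v)\in\tilde E,$$
and Taylor's theorem gives
$$|\nu(x[u,v])-\nu-v|\le\kappa|u|^2/2.\tag{3}$$
The shear tends to the identity as $r\to0$, and $GL_d$ acts smoothly on the compact Grassmannian. So the density of $\tilde E$ with respect to the uniform law tends uniformly to $1$. We may therefore compute nonnegative expectations as if $\tilde E$ were uniform, up to a factor $1+o(1)$.

For the rest of this subsection let $k\le m<d$. Almost surely $\tilde E=\{(Av,v):v\in W\}$ for a $k$-dimensional $W\subset N$ and a linear map $A:W\to T$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $A$, with $\sigma_2=0$ if $A$ has rank one. Choose $b\in W$ uniformly among the unit vectors with $|Ab|=\sigma_1$, and put $a=Ab/\sigma_1$.

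**Lemma 2 (Random subspaces).** *For uniform $\tilde E$, the variables $a,b,\sigma_1$ are independent, and $a,b$ are uniform on the unit spheres of $T$ and $N$. For $t>0$,*
$$c\min\{t,1\}^q\le\mathbb P[\sigma_1\ge\sqrt n/t]\le Ct^q,\qquad\mathbb P[\sigma_2\ge1/t]\le C_dt^{q+1}.$$

*Proof.* The first claim follows from invariance under $O(T)\times O(N)$.

Represent $\tilde E$ as the range of a standard Gaussian matrix with blocks $G_T\in\mathbb R^{n\times k}$ and $G_N\in\mathbb R^{m\times k}$, so that $AG_N=G_T$. Let $s$ be the least singular value of $G_N$, with right singular vector $v_0$. The distance $D_j$ from column $j$ of $G_N$ to the span of the others has a chi distribution with $q$ degrees of freedom. The standard bounds $k^{-1/2}\min_jD_j\le s\le D_1$ (cf. Rudelson and Vershynin, 2009) give $c\min\{t,1\}^q\le\mathbb P[s\le t]\le Ct^q$. Moreover,
$$|G_Tv_0|/s\le\sigma_1\le\|G_T\|_F/s.$$
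The blocks are independent, $\mathbb P[|G_Tv_0|\ge\sqrt n/2\mid G_N]\ge c$, and $\mathbb E\|G_T\|_F^q\le Cn^{q/2}$. This proves the bounds on $\sigma_1$.

Finally, $\sigma_2$ is at most the norm of $A$ on the span of the first $k-1$ columns of $G_N$. Apply the upper bound with $k-1$ in place of $k$. ∎

Put $C_1=2/\mu+\kappa/\alpha$. We call a step *blocked* if $|A^\top\nabla\phi(z)|\le1/(2C_1)$, and *open* otherwise. An open step has $\sigma_1\ge c/\rho$, so
$$\mathbb P[\text{open}]\le C_d\rho^q.\tag{4}$$

**Lemma 3 (Descent steps).** *Let $r$ be small, and let $x'=x[u,v]$ with $(u,v)\in\tilde E$ be safe with $r'\le r$. Then $|v|\le Cr$. If the step is blocked, then*
$$|u|\le2C_1\sigma_1e,\qquad e'\le\big(1+\min\{1,C\rho\sigma_1\}\big)e.$$

*Proof.* Strong convexity of $\phi$ and $r'\le r$ give
$$e'+\tfrac\alpha2|u|^2\le e+|\langle\nabla\phi,u\rangle|.$$
With (3), this yields $|v|\le C_1(e+|\langle\nabla\phi,u\rangle|)$. The first claim follows from $|u|\le\rho+\rho'\le C\sqrt r$.

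We also have $|\langle\nabla\phi,u\rangle|\le|A^\top\nabla\phi||v|$. On a blocked step this forces $|v|\le2C_1e$. Both remaining claims follow, using $|A^\top\nabla\phi|\le\beta\rho\sigma_1$. ∎

**Lemma 4 (Removing the excess).**

*(a) For every $\delta>0$ there is $p_\delta>0$ such that, for small $r$, the following has probability at least $p_\delta$: the step is blocked, $\Gamma\ge3e/4$, $e'\le(1-\lambda/4)e$ and $|z'-z|\le\delta e$.*

*(b) If $\lambda=1$ or $k\le n$, there is $c_0>0$ such that, for small $r$, with probability at least $c_d$ the step is blocked and $|z'-z|\ge c_0e$.*

*Proof.* Fix a small $\delta_1>0$ and put $\tau=\delta_1|\nu|$. Choose a $k$-dimensional $W_0\subset N$ containing $\nu$, and a map $A_0:W_0\to T$ with $\|A_0\|\le1$. A rotation by an angle $O(\delta_1)$ takes the graph of $A_0$ to a subspace $F$ containing the vector $(-A_0\nu,-\nu+\tau w)$.

Consider the event $\|P_{\tilde E}-P_F\|\le\zeta\delta_1/6$. Its probability is bounded below independently of $x$ and $F$. On it, $\sigma_1\le\|A_0\|+C\delta_1\le2$, so the step is blocked for small $r$.

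On the same event, $\tilde E$ contains some $(u,v)$ within $\zeta\tau/2$ of the vector above. Since $\kappa|u|^2\le\zeta\tau$ for small $r$, (2) and (3) show that $x''=x[u,v]$ is safe, with
$$e''\le C\delta_1e,\qquad|z''-z+A_0\nu|\le C\delta_1e.$$
Both $z'$ and $z''$ lie within $Ce$ of $z$, so $\phi$ changes by $o(e)$ in either case. Hence $\Gamma\ge3e/4$.

By Assumption 3, the sub-solver realizes at least $\lambda\Gamma/2$ with conditional probability at least $\lambda/2$. In that case $r-r'\ge3\lambda e/8$, and so $e'\le(1-\lambda/4)e$.

For (a), take $A_0=0$ and apply Lemma 3.

For (b) with $k\le n$, take $A_0$ isometric. Every $(u,v)\in\tilde E$ then has $|u|\ge|v|/2$. Since $|x'-x|\ge3\lambda e/(8L)$, the claim follows.

For (b) with $\lambda=1$, take $A_0$ with $|A_0\nu|=|\nu|$. The exact solution $x'$ is also a descent step from $x''$ within $x''+E$. The shear at $x''$ differs from that at $x$ by $o(1)$, so this step has $\sigma_1\le3$ and is blocked. Lemma 3 gives $|z'-z''|\le Ce''$. Thus $|z'-z|\ge e/L-C\delta_1e\ge c_0e$. ∎

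### A.4 Local Convergence

**Lemma 5.** *Let $k\le m<d$. For small $r$, we have $\mathbb P[\Gamma\ge cr/n]\ge cr^{q/2}$.*

*Proof.* Put $t=\sqrt{r/n}$, and let $c_1\le1/2$ be a constant fixed below. If $e\ge c_1t^2$, then Lemma 4(a) gives the claim for small $r$.

Otherwise $\phi\ge r/2$ and $|\nabla\phi|\ge\sqrt{\alpha r}$. Let $c_2=\sqrt\alpha/(16L)$. By Lemma 2, for a small enough constant $c_3$, the event
$$\langle a,\nabla\phi\rangle\le-\tfrac12\sqrt\alpha\,t,\qquad|b-w|\le\zeta/3,\qquad c_2c_3t\le1/\sigma_1\le c_2t$$
has probability at least $cr^{q/2}$. On it, take $(u,v)=c_4t\,(a,b/\sigma_1)\in\tilde E$ and $\tau=c_4t/\sigma_1$, so that $c_2c_3c_4t^2\le\tau\le c_2c_4t^2$. By (3),
$$|\nu(x[u,v])-\tau w|\le\zeta\tau/3+\kappa c_4^2t^2/2+c_1t^2/\mu.$$
Choose first $c_4\le\sqrt\alpha/(4\beta)$ and then $c_1$ so small that the right side is at most $\zeta\tau$. Then $x[u,v]$ is safe by (2), and its regret is at most
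$$\phi-\tfrac12\sqrt\alpha\,c_4t^2+\tfrac\beta2c_4^2t^2+2L\tau\le r-\tfrac14\sqrt\alpha\,c_4t^2.\qquad∎$$

*Proof of Theorem 1.* Fix a threshold $r_*>0$. The set $\{x\in S:f(x)<r_*/2\}$ contains a ball, which $x+E$ meets with probability at least some $p_*>0$, uniformly over $x\in S$. So $\mathbb Er'\le(1-\lambda p_*/2)r$ while $r>r_*$. The first time $i_*$ at which $r_i\le r_*$ therefore has a geometric tail.

(a) Almost surely $U=\tilde E\cap T$ has dimension $k-m$, and $\tilde E$ contains the graph of a unique linear map $R:N\to T\cap U^\perp$. For uniform $\tilde E$, the space $U$ is uniform in $T$. Put
$$u=-P_U\nabla\phi/\beta,\qquad\tau=r^{5/4},\qquad v=\tau w-\nu(x[u,0]),$$
with $v=0$ if $m=0$. Then $|u|=O(\sqrt r)$, and $|v|=O(r)$ by (3).

With probability $1-o(1)$ we have $\|R\|\le r^{-1/8}$. The derivative of $\nu(x[\cdot,v])$ is $O(\sqrt r)$ in the relevant range, so on this event
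$$\nu(x[u+Rv,v])=\tau w+O(r^{11/8}).$$
This point is safe by (2), and its regret is at most $\phi-|P_U\nabla\phi|^2/(2\beta)+o(r)$. Consequently
$$\mathbb E\Gamma\ge e+\frac{k-m}n\,\frac{|\nabla\phi|^2}{2\beta}-o(r)\ge\Big(\frac\alpha\beta\,\frac{k-m}n-o(1)\Big)r.$$
Let $\varrho$ exceed the claimed factor. For small $r_*$, the sequence $r_{i_*+j}/\varrho^j$ is a nonnegative supermartingale, hence almost surely bounded.

(b) Lemma 5 and the inequality $r^p-r'^p\ge\min\{p,1\}r^{p-1}(r-r')$ give
$$\mathbb Er'^p\le r^p-c_p\,r^{p+q/2}/n$$
for small $r$. By Jensen's inequality and (1), $\mathbb Er_{i_*+j}^p\le C_p(n/j)^{2p/q}$. The claim follows because $r_i$ is nonincreasing and $\mathbb P[i_*>K/2]$ is exponentially small.

(c) Here $\mu|x|\le r\le L|x|$. With $\tau=r/(4L)$, the ball $B(\tau w,\zeta\tau)$ is safe, has regret at most $r/2$, and lies within $Cr$ of $x$. It is hit with probability at least $c_d$. Conclude as in (a). ∎

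### A.5 Lower Bound

We work under the hypotheses of Theorem 2. Since $k<d$, almost surely no incumbent equals $x^*$. For a small $\theta\in(0,1)$, define
$$\chi=\min\Big\{1,\sqrt{e/(\theta\rho)}\Big\}.$$
To each step we attach a random factor $J\ge1$, known once the step is complete, which accounts for the progress of open steps. Any further progress is measured by $\xi=(1-J\rho'/\rho)_+$, so that
$$\rho'\ge(1-\xi)\rho/J.\tag{5}$$
If $\rho=0$, set $\chi=\xi=1$. We always take $J=1$ unless $r$ is small and $e<\rho^2$. Sums start at the time $i_*$ at which $r$ becomes small.

**Lemma 6 (Summability).** *There is $\theta$ with the following property. Suppose $\psi$ is nondecreasing and, for small $r$ and $e<\rho^2$,*
$$\mathbb E[(\chi'+\xi)\mathbf 1_{\rm open}]\le\psi(r).\tag{6}$$
*Then $\sum_i(\chi_i+\xi_i)<\infty$ almost surely on the event $\{\sum_i\psi(r_i)<\infty\}$.*

**Lemma 7 (Open steps).** *In cases (b) and (c) of Theorem 2, one can choose $J$ so that (6) holds with $\psi(r)=C_dr^{(q+\eta)/2}$ for some $\eta>0$, and*
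$$\mathbb E[\sqrt J-1]\le C\rho^q/n.$$
*In case (c) the constants depend on the problem.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 2.* (a) Take $J=1$. By (4), condition (6) holds with $\psi(r)=C_dr^{q/2}$. On the event $\{\sum r_i^{q/2}<\infty\}$, Lemma 6 shows that almost surely $\rho_i>0$ eventually and $\sum\xi_i<\infty$. By (5), $\rho_i$ is then eventually bounded away from zero. This contradicts $r_i\to0$, so the event is null.

(b), (c) Take $J$ from Lemma 7. Theorem 1(b) gives $\sum_i\mathbb E\psi(r_i)<\infty$. By Lemma 6, there is an almost surely finite $I\ge i_*$ such that $\rho_i>0$ for $i\ge I$ and $\prod_{i\ge I}(1-\xi_i)^{-1/2}\le2$.

Let $D_i=\rho_i^{-1/2}(\sqrt{J_i}-1)$, with $D_i=0$ when $J_i=1$. By (5), $\rho_{i+1}^{-1/2}\le(1-\xi_i)^{-1/2}(\rho_i^{-1/2}+D_i)$. Hence for $K\ge I$,
$$\rho_K^{-1/2}\le2\rho_I^{-1/2}+2\sum_{i<K}D_i.\tag{7}$$
Lemma 7 and Theorem 1(b) give, for large $i$,
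$$\mathbb ED_i\le\frac Cn\,\mathbb Er_i^{(q-1/2)/2}\le\frac Cn\Big(\frac ni\Big)^{1-1/(2q)}.$$
So $\mathbb E\sum_{i<K}D_i\le C(K/n)^{1/(2q)}$ for large $K$.

If $r_K\le\delta(n/K)^{2/q}$, the left side of (7) is at least $c\,\delta^{-1/4}(K/n)^{1/(2q)}$. The term $\rho_I^{-1/2}$ is finite and does not depend on $K$. Markov's inequality now gives the claim. ∎

*Proof of Lemma 6.* We take $\theta\le\min\{1/(4C_1),\lambda/8\}$ and decrease it further below.

*Step 1: blocked steps when $\chi<1$.* Here $e=\theta\rho\chi^2$. Lemma 3 gives $e'\le2e$ and
$$\rho'\ge(1-2C_1\theta\sigma_1\chi^2)\rho.$$
If $\sigma_1\chi^2\le1$, then $\rho'\ge\rho/2$ and $\chi'\le2\chi$. Otherwise $\chi'\le1\le\sqrt{\sigma_1}\chi$. Thus
$$\chi'\le(2+\sqrt{\sigma_1})\chi,\qquad\xi\le\min\{1,\sigma_1\chi^2\}\le\sqrt{\sigma_1}\chi.$$
The variable $\sqrt{\sigma_1}$ is integrable by Lemma 2, because $q\ge1$.

By Lemma 4(a) with $\delta=1$, with probability at least $p_1$ the step is blocked and
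$$\chi'\le\chi\sqrt{\frac{1-\lambda/4}{1-\theta}}\le(1-\lambda/16)\chi.$$
Note that $p_1$ does not depend on $\theta$. Choose $\Lambda$ such that $\mathbb E[(2+\sqrt{\sigma_1})\mathbf 1_{\sigma_1>\Lambda}]\le p_1\lambda/64$ for all small $r$. On blocked steps with $\sigma_1\le\Lambda$,
$$\chi'\le\chi\sqrt{\frac{1+C\rho\Lambda}{1-2C_1\theta\Lambda}}\le(1+p_1\lambda/64)\chi,$$
provided $\theta$ and $r$ are small. This fixes $\theta$. Combining the three bounds gives
$$\mathbb E[\chi'\mathbf 1_{\rm blocked}]\le(1-p_1\lambda/32)\chi.$$

*Step 2: open steps when $\chi<1$.* If $e\ge\rho^2$, then $\chi\ge\sqrt\rho$, so (4) gives $\mathbb P[\text{open}]=o(\chi)$. If $e<\rho^2$, we use (6). Together with Step 1, this shows that
$$\mathbb E\chi'\le(1-c_d)\chi+\psi(r),\qquad\mathbb E\xi\le C_d\chi+\psi(r).\tag{8}$$

*Step 3: the case $\chi=1$.* Trivially $\chi'\le\chi$ and $\xi\le\chi$. If $\rho\le c_0e/2$, then $e>0$, and Lemmas 4(b) and 3 give $e'/\rho'\le4/c_0$ with probability at least $c_d$. Otherwise $e/\rho\le4/c_0$ already.

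While $e/\rho\le4/c_0$, each occurrence of the event in Lemma 4(a) with $\delta=\lambda c_0/32$ multiplies $e/\rho$ by at most $(1-\lambda/4)/(1-\lambda/8)\le1-\lambda/8$. So there is a fixed $\ell$ such that $\chi\le1/2$ after $\ell$ steps, with probability at least $c_d$.

*Step 4: summation.* The sequence $r_i$ is nonincreasing, and $\mathbb E\chi'\le\chi+\psi(r)$ holds in every case. Steps 2 and 3 therefore give, for $i\ge i_*$,
$$\mathbb E[\chi_{i+\ell}\mid\mathcal F_i]\le(1-c_d)\chi_i+\ell\psi(r_i),$$
where $\mathcal F_i$ is the history up to $x_i$.

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted variables satisfy $\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_i-Y_i+Z_i$, then almost surely on $\{\sum Z_i<\infty\}$, the sequence $X_i$ has a finite limit and $\sum Y_i<\infty$.

Applied along each residue class modulo $\ell$, it gives $\sum\chi_i<\infty$ on $\{\sum\psi(r_i)<\infty\}$. Applied to $X_i=\sum_{j<i}\xi_j$ with the second bound in (8), it then gives $\sum\xi_i<\infty$. ∎

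*Proof of Lemma 7.* Let $e<\rho^2$. Then $e'\le r\le C\rho^2$, and Lemma 3 gives $|v|\le C\rho^2$.

*Case (b): $n\ge2$.* Put $\eta=1/(2q+3)$ and $\omega=\operatorname{dist}(z/\rho,\mathbb Ra)$. Define $J=1/\omega$ if $\sigma_1|\langle a,\nabla\phi\rangle|\ge1/(4C_1)$, and $J=1$ otherwise.

Call an open step *exceptional* if $\sigma_2>\rho^{2\eta-1}$ or $\omega<\rho^\eta$. Since $n\ge2$, we have $\mathbb P[\omega<t]\le C_dt$. By Lemma 2, an exceptional step has probability at most
$$C_d\rho^{(1-2\eta)(q+1)}+C_d\rho^q\rho^\eta\le C_d\rho^{q+\eta}.$$

Consider any other open step. Since $\|A-\sigma_1ab^\top\|=\sigma_2$ and $\sigma_2|\nabla\phi|=o(1)$, it has $J=1/\omega$. Moreover,
$$\rho'=|z+Av|\ge\omega\rho-C\sigma_2\rho^2\ge(1-C\rho^\eta)\,\omega\rho.$$
Thus $\xi\le C\rho^\eta$ and $\chi'\le C_d\rho^{(1-\eta)/2}\le C_d\rho^\eta$. With (4), this proves (6).

Next, condition on $a$ and use Lemma 2, followed by Hölder's inequality with exponents $3/2$ and $3$:
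$$\mathbb E[\sqrt J-1]\le C\,\mathbb E\Big[(\omega^{-1/2}-1)\big(\sqrt n\,|\langle a,\nabla\phi\rangle|\big)^q\Big]\le C\rho^q\,\|\omega^{-1/2}-1\|_{3/2}.$$
Here $Q=1-\omega^2$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ law, and $\omega^{-1/2}-1\le Q(1-Q)^{-1/4}$. In terms of the beta function,
$$\mathbb E\big[Q^{3/2}(1-Q)^{-3/8}\big]=\frac{\mathrm B(2,\frac{n-1}2-\frac38)}{\mathrm B(\frac12,\frac{n-1}2)}\le Cn^{-3/2}.$$
So the norm is at most $C/n$, as required.

*Case (c): $n=k=\lambda=1$ and $q=m$.* The line $E$ is spanned by $(1,s)$, where $s\in N$ has a bounded multivariate Cauchy density. We have $|y|,|y'|\le C\rho^2$.

Suppose that $\rho'\le\delta\rho$, with $\rho\le\delta\le1/2$. Then $|z'-z|\ge\rho/2$, and hence
$$|s|\le C\rho,\qquad|x'|\le C\delta\rho,\qquad y'=y-zs+O(\delta\rho^2).$$
Since $x'$ is an exact line minimizer, either $g_j(x')=0$ for some active $j$, or $\langle\nabla f(x'),(1,s)\rangle=0$. The vectors $\nabla g_j(0)$ and $\nabla f(0)$ are nonzero and lie in $N$. Taylor expansion gives, respectively,
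$$\langle\nabla g_j(0),s-y/z\rangle=O(\delta\rho)\qquad\text{or}\qquad\langle\nabla f(0),s\rangle=O(\delta\rho).$$
So $s$ lies in one of $m+1$ fixed slabs of width $O(\delta\rho)$, inside a ball of radius $C\rho$. Therefore
$$\mathbb P[\rho'\le\delta\rho]\le C\delta\rho^m.\tag{9}$$

Let $J=\min\{\max\{1,\rho/\rho'\},\rho^{-1/3}\}$ on open steps, and $J=1$ otherwise. On an open step with $\rho'\ge\rho^{4/3}$, we have $\xi=0$ and $\chi'\le C\rho^{1/3}$. By (4) and (9), condition (6) holds with $\eta=1/3$.

Finally, (4) gives $\mathbb P[J>1]\le C\rho^m$, and (9) gives $\mathbb P[J\ge t]\le C\rho^m/t$ for $t\ge2$. Integrating these tails yields $\mathbb E[\sqrt J-1]\le C\rho^m$. ∎
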